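\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\title{\LARGE \bf A Farthest-Point Proof of the Minimum Time Strategies for a Differential Drive Robot Escaping from a Slower Circular Detection Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Differential Drive Robot (DDR) tries to leave a disk as early as it can. The center of the disk is either fixed or moves against the robot at a lower speed. Ruiz derived the time-optimal strategies for this game by Isaacs' method. We give an elementary proof of his solution, based on one question: how far can the robot get from a given point in a given time? The answer is a maximization over a single angle. The robot should rotate in place and then drive straight to the farthest point, and the center of the disk should keep aiming at the farthest point that the robot can still reach. We verify each strategy against every behavior of the opponent. The closed-form trajectories, the Transition and Dispersal Surfaces, and the dependence on the parameters follow without a Hamiltonian, costates or retro-time integration.
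\end{abstract}

\section{INTRODUCTION}

A wheeled robot may need to leave a hazardous area, or the footprint of a sensor that is following it. Ruiz \cite{RUIZ-25} modeled both tasks as a zero-sum game in the obstacle-free plane, between a Differential Drive Robot (DDR) and a slower omnidirectional agent that carries a circular detection region. In his solution, the DDR rotates in place, possibly for zero time, and then translates at full speed, while the agent follows a straight line.

This paper proves that solution directly. Suppose the DDR has unit speed, the agent has speed $\rho<1$, and the region has radius $r$. Let $G(t)$ be the largest distance from the agent's initial position that the DDR can attain at time $t$. Once $G(t)>r+\rho t$, the DDR can be outside the region whatever the agent does. We show that the agent can hold it until that moment. The reason is that the set of positions the DDR can occupy at a fixed future time only shrinks as the game goes on. An agent that runs toward the farthest point of that set therefore reduces the largest distance to it at rate at least $\rho$. Ties between farthest points occur only when the agent is on the line of the DDR's axle, and one more inequality handles them.

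\section{RELATED WORK}

The only earlier solution of this game that we know is \cite{RUIZ-25}. Following Isaacs \cite{ISAACS}, it extracts the controls from a Hamiltonian and integrates the costate and state equations backward. It then locates the zeros of the switching functions, integrates both systems again, and examines where the trajectories meet and whether a barrier appears. These steps use necessary conditions, and \cite{RUIZ-25} does not verify the outcome against arbitrary play. Verification matters: in a related game with a conic sensor, the analogous construction fails for narrow cones \cite{RUIZ-CONE}.

The ideas behind our argument have a history. Steering toward an extreme point of the opponent's reachable set is Krasovskii's extremal aiming \cite{KRASOVSKII,KS}. Its classical regular case assumes a unique aiming direction, which fails here. The closest recent work is by Rubio and Ruiz \cite{RUBIO}. For two sensing disks and an omnidirectional evader, they identify the value by comparing the evader's reachable set with expanded disks, and their explicit pursuer feedback heads for the current escape point. Their evader has no turning constraint, so their theorems do not cover a DDR. For a Dubins evader, the game is studied in \cite{BRAUN-24}, and \cite{BRAUN-26} builds a geometric description on that solution. Balkcom and Mason \cite{BALKCOM} showed that time-optimal DDR paths consist of straight segments and rotations in place. We need only an easy relative of their result, which we prove. Finally, on the axle line we use the standard fact that a motion is tangent to a line at almost every instant it spends there. That fact plays a similar role in \cite{RUIZ-RS}.

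The main result of \cite{RUIZ-25} is not stated there as a numbered theorem; Theorems \ref{th:main} and \ref{th:char} below formulate it. Our contributions are 1) a derivation of the strategies from a one-variable maximization, 2) a short proof of their global optimality for every speed ratio in $[0,1)$, and 3) an explicit test for when the DDR rotates, which proves the parameter trends that \cite{RUIZ-25} observed in plots. The only result we quote is the basic existence theorem for differential inclusions.

\section{PROBLEM FORMULATION}

We call the DDR the \emph{evader} and the center of the region the \emph{pursuer}, and denote their positions in the plane (the \emph{realistic space}) by $E$ and $P$. Time is scaled so that the left and right wheel speeds satisfy $|u_1|,|u_2|\le1$. The wheels are at distance $b>0$ from $E$. The evader's linear and angular velocities, $v=(u_1+u_2)/2$ and $\omega=(u_2-u_1)/(2b)$, thus range over
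\begin{equation}\label{eq:diamond}
|v|+b|\omega|\le 1 .
\end{equation}
The pursuer satisfies $|\dot P|\le\rho$ with $0\le\rho<1$, and $\rho=0$ gives a fixed region. The detection radius is $r>0$. The two parameters of \cite{RUIZ-25} are $\rho_v=\rho$ and $\rho_l=r/b$.

The \emph{reduced space} has its origin at $E$, its $y$-axis along the evader's heading, and its $x$-axis along the axle, pointing right. If $z=(x,y)$ and $w=(w_x,w_y)$ are the components of $P-E$ and $\dot P$ in this frame, then
\begin{equation}\label{eq:reduced}
\dot x=\omega y+w_x,\qquad \dot y=-\omega x-v+w_y .
\end{equation}
Angles are measured clockwise from the $y$-axis, and we write $n(a)=(\sin a,\cos a)$. The game is symmetric under reflection in either axis, so we give formulas for $x,y\ge0$.

Controls are measurable functions of time. A pursuer strategy is \emph{nonanticipating} if the motion it produces on each interval $[0,t]$ depends only on the evader's motion on $[0,t]$.

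\section{TERMINAL CONDITIONS}

The evader minimizes, and the pursuer maximizes, the escape time $\inf\{t:|z(t)|>r\}$. From (\ref{eq:reduced}),
\begin{equation}\label{eq:radial}
z\cdot\dot z=-vy+z\cdot w .
\end{equation}
On the circle $|z|=r$, the evader can force this to be positive exactly where $|y|>\rho r$. These points form the \emph{usable part} (UP), and those with $|y|=\rho r$ form its boundary (BUP).

By translating away for a time $t>0$, the evader reaches the squared distance
\begin{equation}\label{eq:straight}
|z|^2+2t|y|+t^2
\end{equation}
from the pursuer's initial position. On the UP and the BUP this exceeds $(r+\rho t)^2$, so escape is immediate. We denote the rest of the closed disk $|z|\le r$ by $\Omega$.

\section{MOTION STRATEGIES}

\subsection{The farthest reachable point}

Fix the frame at the evader's initial pose. Among the positions that the evader can occupy after time $t$, consider those \emph{farthest} from $z$, and let $G(t,z)$ be their distance from $z$. A \emph{maneuver} is a full-speed rotation in place through a clockwise angle $\phi$, followed by a full-speed translation of length $L=t-b|\phi|$. It ends at $\pm Ln(\phi)$.

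Write $z=Rn(\beta)$ with $R=|z|$ and $0\le\beta\le\pi/2$, taking $\beta=\pi/2$ if $z=0$. For $\phi$ in $I=[0,\beta]\cap[0,t/b)$, define $D>0$ and $s\in[0,\beta-\phi]$ by
\begin{equation}\label{eq:s}
z+Ln(\phi)=D\,n(s+\phi).
\end{equation}

\begin{lemma}\label{lem:far}
Let $t>0$ and $x,y\ge0$. Exactly one $\phi\in I$ satisfies
\begin{equation}\label{eq:L}
L=\min\{t,\;b\cot s\},
\end{equation}
where $\cot0=\infty$. The farthest points are $q=-Ln(\phi)$ and, if $y=0$, the mirror image of $q$ in the $x$-axis. Moreover $\phi<\pi/2$, and $\phi>0$ if and only if $t(x-b)>by$.
\end{lemma}

\pf The case $z=0$ is clear, so let $R>0$. Take any motion ending at a point $p\ne z$, and put $\nu=(z-p)/|z-p|$. Among the net rotation angles attained during the motion, let $\phi$ maximize $|\nu\cdot n(\phi)|$. By (\ref{eq:diamond}), the path has length at most $L=t-b|\phi|$. So $-\nu\cdot p\le L|\nu\cdot n(\phi)|$, and one of the points $p'=\pm Ln(\phi)$ satisfies
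\[
|z-p|=\nu\cdot(z-p)\le\nu\cdot(z-p')\le|z-p'| .
\]
Equality throughout forces $p=p'$. The maneuvers form a compact family, so farthest points exist, and all of them are endpoints of maneuvers.

For a given $\phi$, the better endpoint is at squared distance
\[
g(\phi)=R^2+L^2+2RL\,|\cos(\beta-\phi)| .
\]
Since $g(0)>R^2$, a maximizer has $L>0$. If $|\phi|>\beta$, the angle $\beta$ does strictly better. If $-\beta\le\phi<0$, the angle $-\phi$ does strictly better, except that for $y=0$ the two endpoints are mirror images and tie. If $\phi\in I$, backing up is strictly better than advancing, except for the mirror tie at $y=0$, $\phi=0$.

It remains to maximize $g$ on $I$, where
\begin{equation}\label{eq:deriv}
\frac{g'(\phi)}{2L}=R\sin(\beta-\phi)-b-\frac{bR\cos(\beta-\phi)}{L}.
\end{equation}
The right side strictly decreases with $\phi$. It equals $x-b-by/t$ at $\phi=0$, and it is negative at $\phi=\beta$ when $\beta\in I$. So the maximizer is unique. It is $0$ if $t(x-b)\le by$, and otherwise it is the zero of (\ref{eq:deriv}), which lies in $(0,\beta)$.

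Finally, (\ref{eq:s}) gives $R\sin(\beta-\phi)=D\sin s$ and $L+R\cos(\beta-\phi)=D\cos s$. Hence $g'=2D(L\sin s-b\cos s)$. The maximizer is characterized by ``$g'=0$, or $\phi=0$ and $g'\le0$'', and this is (\ref{eq:L}). \fin

For every $z$, then, $G(t,z)$ is the maximum of $|z\pm\max\{t-b|\phi|,0\}\,n(\phi)|$ over both signs and $|\phi|\le\pi/2$. Thus $G$ is Lipschitz, and limits of farthest points are farthest points.

\subsection{The optimal strategies}

For $|z|\le r$ we have $G(0,z)\le r$ and $G(t,z)\ge t$, so we can define
\begin{equation}\label{eq:T}
T(z)=\max\{t\ge0: G(t,z)=r+\rho t\},
\end{equation}
and $G(t,z)>r+\rho t$ for $t>T(z)$. By (\ref{eq:straight}), $T=0$ on the UP and the BUP. On $\Omega$ we have $T>0$, because $|\phi|\le t/b$ gives $G^2\le|z|^2+2t|y|+O(t^2)<(r+\rho t)^2$ for small $t>0$.

Given an initial state $z_0\in\Omega$ in the first quadrant, put $T=T(z_0)$, and take $\phi,L,s,q$ from Lemma \ref{lem:far} at $(T,z_0)$.

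\emph{Evader's strategy.} Rotate clockwise in place through $\phi$, and then translate backward, both at full speed.

\emph{Pursuer's strategy.} At each time $t<T$, consider the positions that the evader can occupy at time $T$, starting from its current pose. Move at full speed toward the farthest one. To allow for ties, the precise rule is
\begin{equation}\label{eq:aim}
\dot P\in\rho\,N(t,P),
\end{equation}
where $N(t,P)$ is the convex hull of the one or two unit vectors from $P$ toward the farthest points. From time $T$ on, stand still.

\begin{theorem}\label{th:main}
Let $0\le\rho<1$ and $z_0\in\Omega$.
\begin{enumerate}
\item Against every pursuer control, the evader's strategy gives $|z(t)|>r$ for all $t>T$.
\item Rule (\ref{eq:aim}) defines a nonanticipating strategy. Against every evader control, it gives $|z(t)|<r$ for $0<t<T$.
\end{enumerate}
Hence both strategies are optimal and the value is $T(z_0)$. When both are used, the pursuer travels at full speed along the straight line toward $q$.
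\end{theorem}

\pf \emph{The evader escapes.} Use the fixed frame of Lemma \ref{lem:far} and put $\nu=n(s+\phi)$, so that $z_0-q=(r+\rho T)\nu$. Then
\[
r\ge\nu\cdot z_0=r+\rho T-L\cos s\ge r+L(\rho-\cos s).
\]
Thus $\cos s\ge\rho$. Equality would force $z_0=r\nu$, hence $n(\phi)=\nu$ and $\cos s=1$, which is impossible. So $\cos s>\rho$. For $t\ge T$ we have $E(t)=q-(t-T)n(\phi)$ and $|P(t)-z_0|\le\rho t$. Therefore
\[
\nu\cdot(P(t)-E(t))\ge r+(t-T)(\cos s-\rho),
\]
which proves 1).

\emph{The pursuer's motion is well defined.} We use the following standard theorem \cite[\S7]{FILIPPOV}. If a bounded set-valued map $F$ on $[0,T']\times\mathbb{R}^2$ has nonempty convex values and a closed graph, then $\dot P\in F(t,P)$ has an absolutely continuous solution on $[0,T']$ from every initial point. For a given evader control, this applies to (\ref{eq:aim}) for each $T'<T$.

The vectors in $-N(t,P)$ are subgradients of a convex function of $P$, namely the largest distance from $P$ to the reachable set. Subgradients are monotone, so any two solutions satisfy $\frac{d}{dt}|P_1-P_2|^2\le0$. The solution is therefore unique on every $[0,T']$, and so it is nonanticipating.

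\emph{The farthest distance falls at rate at least $\rho$.} The function $m(t)=G(T-t,z(t))$ is Lipschitz. At almost every $t\in(0,T)$ it is differentiable, (\ref{eq:reduced}) and (\ref{eq:aim}) hold, and $y=0$ implies $\dot y=0$. The last property holds because zeros of $y$ with $\dot y\ne0$ are isolated. Fix such a $t$ and let $h\downarrow0$.

Suppose $y(t)\ne0$. In the realistic space there is one farthest point $p$, and $\dot P=\rho a$ with $a=(p-P(t))/m(t)$. The evader could also have reached $p$ at time $T$ from its pose at time $t-h$. Hence
\[
m(t-h)\ge a\cdot(p-P(t-h))=m(t)+\rho h+o(h).
\]

Suppose $y(t)=0$ and, by symmetry, $x(t)\ge0$. Take $\phi',L',s'$ from Lemma \ref{lem:far} at $(T-t,z(t))$, and put $\alpha=s'+\phi'\le\pi/2$. Both aiming directions have $x$-component $-\sin\alpha$, so $\dot z=(-\rho\sin\alpha,0)$. With $h$ more time, the evader can rotate through the same angle and translate $h$ farther. Hence
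\begin{align*}
m(t-h)&\ge n(\alpha)\cdot\bigl(z(t-h)+(L'+h)\,n(\phi')\bigr)\\
&=m(t)+h\,(\cos s'+\rho\sin^2\alpha)+o(h)\\
&\ge m(t)+\rho h+o(h),
\end{align*}
because $\cos s'\ge\cos\alpha\ge\rho\cos^2\alpha$.

In both cases $\dot m\le-\rho$. Since $m(0)=r+\rho T$, we obtain
\begin{equation}\label{eq:budget}
m(t)\le r+\rho\tau,\qquad \tau=T-t .
\end{equation}

\emph{The evader cannot leave early.} In the reduced space at time $t<T$, a farthest point $p$ satisfies $|p|\le\tau$. By (\ref{eq:straight}), it also satisfies $|z-p|^2\ge|z|^2+2\tau|y|+\tau^2$. So $-z\cdot p\ge\tau|y|$. As $w$ is a convex combination of the vectors $\rho(p-z)/m$, (\ref{eq:radial}) and (\ref{eq:budget}) give, almost everywhere,
\begin{equation}\label{eq:inside}
z\cdot\dot z\le|y|-\rho\,\frac{|z|^2+\tau|y|}{r+\rho\tau}=\frac{r|y|-\rho|z|^2}{r+\rho\tau}.
\end{equation}
If $|z|=r$ at some time before $T$, then (\ref{eq:straight}) and (\ref{eq:budget}) force $|y|<\rho r$. By (\ref{eq:inside}), $|z|$ is strictly decreasing near that time. Thus $|z|<r$ just after time $0$, and there can be no first return to the circle before $T$. This proves 2).

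Finally, under the evader's strategy $E(T)=q$, which is at distance $r+\rho T$ from $P(0)$. The only way for the pursuer to have $|z(T)|\le r$ is to run straight toward $q$ at full speed. \fin

\section{CHARACTERIZATION OF THE SOLUTION}

For $z\in\Omega$, let $T_0(z)$ be the escape time that the evader guarantees by translation alone. It is the positive root of
\[
x^2+(|y|+t)^2=(r+\rho t)^2 .
\]
For $0\le s<\arccos\rho$ and $\tau\ge0$, put
\begin{gather}
\tau_s=b\cot s,\quad L_\tau=\min\{\tau,\tau_s\},\quad \phi_\tau=\frac{\tau-L_\tau}{b},\nonumber\\
Z_s(\tau)=(r+\rho\tau)\,n(s+\phi_\tau)-L_\tau\,n(\phi_\tau).\label{eq:traj}
\end{gather}

\begin{theorem}\label{th:char}
Let $0\le\rho<1$. The optimal plays of Theorem \ref{th:main} have the following properties, stated for $z\in\Omega$ with $x,y\ge0$.
\begin{enumerate}
\item \emph{Trajectories.} In the retro-time $\tau=T-t$, each play follows a curve $Z_s$ and ends at the point $rn(s)$ of the UP. Conversely, each $Z_s$ is such a play for as long as it stays in the closed quarter disk.
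\item \emph{Transition Surface.} The evader starts by rotating if and only if
\begin{equation}\label{eq:test}
T_0(z)\,(x-b)>by .
\end{equation}
Otherwise $T=T_0$. The switch to translation occurs at $\tau=\tau_s$, on the curve $T_0(z)(x-b)=by$.
\item \emph{Dispersal Surface.} There are two plays, mirror images with equal cost, from each state with $y=0$, and one from every other state. If $\rho>0$ and the players follow different members of such a pair, the evader escapes before $T$.
\item \emph{No barrier.} $T$ is finite and continuous on the closed disk.
\item \emph{Parameters.} For fixed $r$, the region where the evader rotates can only grow as $\rho$ or $r/b$ increases.
\end{enumerate}
\end{theorem}

\pf For $t>0$ and $|z|\le r$,
\begin{equation}\label{eq:sign}
\operatorname{sgn}\bigl(G(t,z)-r-\rho t\bigr)=\operatorname{sgn}\bigl(t-T(z)\bigr).
\end{equation}
For $t\ge T$ this follows from (\ref{eq:T}). If $G(t,z)\ge r+\rho t$ held at some $t<T$, the evader could force a distance of at least $r$ at that time, contrary to Theorem \ref{th:main}.

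1) We showed above that $\cos s>\rho$. By (\ref{eq:L}), at retro-time $\tau$ the evader still has to rotate through $\phi_\tau$ and translate by $L_\tau$. In the fixed frame its heading is $n(\phi-\phi_\tau)$, and
\[
P=q+(r+\rho\tau)\,n(s+\phi),\qquad E=q+L_\tau n(\phi).
\]
Subtracting, and measuring angles from the heading, gives (\ref{eq:traj}).

Conversely, let $Z_s$ stay in the quarter disk up to $\tau>0$, and put $z=Z_s(\tau)$. We claim that $\phi_\tau\le\beta$. This is clear if $\tau\le\tau_s$. After $\tau_s$, the components of $Z_s(\tau)$ along $n(\phi_\tau)$ and $n(\phi_\tau+\pi/2)$ are $(r+\rho\tau)\cos s-\tau_s$ and $(r+\rho\tau)\sin s$. Both are nonnegative at $\tau_s$ and do not decrease, so the continuously varying angle $\beta$ stays at least $\phi_\tau$. Now $\phi_\tau$ satisfies (\ref{eq:s}) and (\ref{eq:L}) with $t=\tau$ and $D=r+\rho\tau$. Lemma \ref{lem:far} gives $G(\tau,z)=r+\rho\tau$. By (\ref{eq:sign}), $T(z)=\tau$, and the play from $z$ is $Z_s$.

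2) If (\ref{eq:test}) fails, Lemma \ref{lem:far} at $t=T_0$ gives $\phi=0$ and $G=r+\rho T_0$. So $T=T_0$ by (\ref{eq:sign}). If (\ref{eq:test}) holds, then $T\ge T_0$ gives $T(x-b)>by$, so $\phi>0$. At a switching state $Z_s(\tau_s)$ we have $T_0=T=b\cot s$. Thus $g'(0)=0$, which reads $T_0(x-b)=by$.

3) The number of plays is given by Lemma \ref{lem:far}. For $y=0$, the two farthest points lie on opposite sides of the axis, since $L\cos\phi>0$. A pursuer that runs toward one of them does not run toward the other. By the last paragraph of the proof of Theorem \ref{th:main}, it then has $|z(T)|>r$.

4) For fixed $t>0$, a nonzero sign on the left of (\ref{eq:sign}) persists under small changes of $z$. So $T(z)$ stays on the same side of $t$, which gives continuity.

5) $T_0$ increases with $\rho$ and does not depend on $b$. Hence (\ref{eq:test}) remains true when $\rho$ increases or $b$ decreases. \fin

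For $\tau\le\tau_s$, (\ref{eq:traj}) is the primary solution of \cite[Eq.~(18)]{RUIZ-25}. Its line meets the $x$-axis at $\tau=r\cos s/(1-\rho\cos s)$. For $\tau>\tau_s$, (\ref{eq:traj}) is the rotation family of \cite[Eq.~(22)]{RUIZ-25}, except that the terms proportional to $(\tau-\tau_s)V_d^{\max}$ are printed there with a minus sign and should carry a plus sign.

At the switch, $(u_1,u_2)$ changes from $(1,-1)$ to $(-1,-1)$. By symmetry, in every quadrant it is the wheel farther from the pursuer that reverses, in agreement with \cite[Table~I]{RUIZ-25}. On the Dispersal Surface, (\ref{eq:test}) shows that the evader chooses between two senses of rotation if $|x|>b$, and between advancing and backing up if $|x|\le b$.

\section{NUMERICAL EXAMPLE}

The simulation in \cite{RUIZ-25} has an evader speed of $1$ m/s, $\rho=0.6$, $b=1$ m, $r=2$ m and $s=0.3$ rad. Here $\tau_s\approx3.233$ s, and (\ref{eq:traj}) reaches the $x$-axis at $\tau\approx3.837$ s, where $x\approx1.54$ m. This matches the duration of $3.84$ s shown there. From that state, the evader rotates for about $0.604$ s and then backs up for about $3.233$ s. Translation alone would need $T_0\approx4.33$ s.

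\section{CONCLUSIONS}

Against a slower or stationary circular detection region, the minimum escape time of a DDR is the largest root of $G(t,z)=r+\rho t$. The evader attains it by one rotation and one translation toward a farthest reachable point, and the pursuer enforces it by aiming at the current farthest point. The two singular surfaces of \cite{RUIZ-25} come from the same one-variable maximization. The Transition Surface is where the best rotation angle becomes zero, and the Dispersal Surface is where two mirror-image points are equally far.

\end{document}
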